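# Convex Hull Size of Randomly Projected Resistance Embeddings on Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The resistance distances of a graph are squared Euclidean distances between points representing its nodes. A recent algorithm estimates the resistance diameter by projecting these points at random and searching only on their convex hull. However, the size of this hull has been understood only for special graphs. In this paper, we bound it for every connected weighted graph with $n$ nodes, under a Gaussian projection to $d$ dimensions. First, for $2\le d\le 1+\frac12\ln n$, we show that the expected number of hull vertices is at most $2(47\ln n/(d-1))^{d-1}$. The unweighted path matches this bound with $47$ replaced by $1/2$. Consequently, the worst-case expected number of vertices is $n^{o(1)}$ exactly when $d=o(\log n)$. Then, for $2\le d<n$, we bound the expected number of facets by $\frac2d(2\log_2 n)^{d-1}$. In the plane this gives at most $2\log_2 n$ expected vertices, which is the exact supremum over weighted graphs when $n$ is a power of two.

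## KEYWORDS

Resistance distance, Convex hull, Random projection, Gaussian free field, Conic intrinsic volumes

## 1 INTRODUCTION

Effective resistance owes much of its algorithmic use to Euclidean geometry. The nodes of a graph can be placed so that squared distances equal resistances, and a random projection of these points can be approximated quickly with Laplacian solvers [15]. The algorithm FastRD [1] adds a third step. Since a farthest pair consists of hull vertices, it keeps only $l$ points from the boundary of the projected hull. Its running time depends on $l$, which is described in [1] as typically far below $n$, without a bound.

This raises a basic question: *how many nodes of a graph can lie on the convex hull of its randomly projected resistance embedding?* For arbitrary point sets the answer is all of them, since a Gaussian image of a convex $n$-gon in the plane is again a convex $n$-gon. We show that graphs behave very differently, regardless of their topology and weights. Our contributions are as follows.

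- For every connected weighted graph and $2\le d\le1+\ln n$, a Gaussian projection has at most $2(47\ln n/(d-1))^{d-1}$ hull vertices in expectation (Theorem 4.4).
- For $2\le d<n$, it has at most $\frac2d(2\log_2n)^{d-1}$ facets in expectation (Theorem 5.3).
- For $d\le1+\frac12\ln n$, the vertex bound is optimal up to the constant $47$. For fixed $d$, the facet bound has optimal order. For $n$ a power of two, the planar bound $2\log_2n$ cannot be lowered (Section 6).

These results concern the exact hull under Gaussian projection, while FastRD uses an approximate hull and random signs. They do not improve its running time. In the dimension it uses, the exact Gaussian hull can have all $n$ nodes as vertices.

## 2 RELATED WORK

Fiedler showed that resistance embeddings are exactly the simplices with no obtuse dihedral angle [6]. Up to translation, the Gaussian image of such a simplex is the $\mathbb R^d$-valued Gaussian free field on the graph. Its hull is classical in a few cases. The complete graph gives independent Gaussian points, whose planar hull has $\Theta(\sqrt{\log n})$ expected vertices [14]. The path gives a random walk. Baxter [4] counted the hull vertices of planar walks, and Kabluchko, Vysotsky and Zaporozhets [11] obtained exact formulas for walks and bridges in every dimension. These computations rely on independence or exchangeability. We know of no earlier sublinear bound valid for all graphs.

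Face numbers of random projections can be expressed through angles of cones [2, 3, 9]. We use this reduction, together with the integral representation of conic intrinsic volumes by McCoy and Tropp [13]. Gaussian calculus was applied to these volumes by Goldstein, Nourdin and Peccati [8]. Our Lemma 4.1 is the comparison principle for the obstacle problem, closely related to the monotone projections of Isac and Németh [10]. The entropy identity in Appendix G is also standard [12].

Recently, Fu and Wang [7] proved that conic intrinsic volumes are log-concave. Plain log-concavity combined with our Lemma 5.2 would give the right order for fixed $d$. However, it misses the factor $(d-1)^{-(d-1)}$, which determines the threshold at $d\asymp\log n$. Our proofs do not use it.

## 3 PRELIMINARIES

### 3.1 Graphs and the Resistance Embedding

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, $m$ edges and positive conductances. Its Laplacian is $L=B^\top WB$, where $B$ is the incidence matrix and $W$ is the diagonal matrix of conductances. The points $p_v=W^{1/2}BL^\dagger e_v$ satisfy $r(u,v)=|p_u-p_v|^2$.

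Let $Q$ be a $d\times m$ matrix with independent standard Gaussian entries. We write $l_d(\mathcal G)$ and $f_d(\mathcal G)$ for the numbers of vertices and facets of $\operatorname{conv}\{Qp_v:v\in V\}$.

For a nonempty proper subset $S\subset V$ and $u\notin S$, let $a_u^S$ be $p_u$ minus its orthogonal projection onto the affine hull of $\{p_w:w\in S\}$. Let $L_S$ be $L$ with the rows and columns of $S$ deleted.

**Lemma 3.1.** *The Gram matrix of $(a_u^S)_{u\notin S}$ is $L_S^{-1}$.*

Throughout, $\zeta$ denotes a standard Gaussian vector. The *external angle* of $S$ is
$$\gamma(S)=\Pr\big(\langle a_u^S,\zeta\rangle\le0\text{ for all }u\notin S\big).$$
In particular, $\gamma(\{v\})$ is the probability that $v$ maximizes $\langle p_v,\zeta\rangle$, so
$$\sum_{v\in V}\gamma(\{v\})=1.\tag{1}$$

### 3.2 Cones and Conic Intrinsic Volumes

**Definition 3.2.** *A resistance cone is the set $T$ of nonnegative combinations of a basis $a_1,\dots,a_N$ of $\mathbb R^N$ whose Gram matrix $M$ satisfies $(M^{-1})_{ij}\le0$ for $i\ne j$.*

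By Lemma 3.1, the vectors $a_u^S$ generate a resistance cone in their span. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence
$$\langle y,y'\rangle\ge0\quad\text{for all }y,y'\in T.\tag{2}$$

Let $K=\{g:\langle a_i,g\rangle\le0\text{ for all }i\}$ be the polar cone, and put $q=\Pr(\zeta\in K)>0$. Each $g$ has a unique Moreau decomposition
$$g=x(g)+s(g),\qquad x(g)\in T,\quad s(g)\in K,\quad\langle x(g),s(g)\rangle=0.$$
Here $x$ and $s$ are the nearest-point maps onto $T$ and $K$. They are Lipschitz and positively homogeneous, with $|x(g)|=\operatorname{dist}(g,K)$ and $\nabla\frac12|x(g)|^2=x(g)$.

For $I\subseteq\{1,\dots,N\}$, let $R_I$ be the set of $g$ for which $x(g)$ has positive coefficients exactly on $\{a_i:i\in I\}$. This set is the product of a cone in $\operatorname{span}\{a_i:i\in I\}$ and a cone in its orthogonal complement. In the interior of $R_I$, the derivative $\Pi(g)$ of $x$ is the orthogonal projection onto that span. The *conic intrinsic volumes* of $T$ are
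$$\nu_j=\sum_{|I|=j}\Pr(\zeta\in R_I),$$
and $\nu_0=q$. The next fact is [9, Theorem 3.1], combined with the Gauss–Bonnet and Crofton formulas (18) and (20) of that paper.

**Lemma 3.3.** [9] *For a standard Gaussian $d\times N$ matrix $Q$,*
$$\Pr\big(0\notin\operatorname{int}\operatorname{conv}\{Qa_1,\dots,Qa_N\}\big)=2(\nu_{d-1}+\nu_{d-3}+\cdots).$$

## 4 THE NUMBER OF HULL VERTICES

In this section, we bound the generating function $Z(\lambda)=\sum_j\nu_j\lambda^j$ of a resistance cone in terms of $q$ alone. We then sum over nodes using (1).

### 4.1 A Tilted Gaussian Measure

Fix $\lambda\in(0,1)$ and set $\kappa=\lambda^{-2}-1$. Let $X$ have density proportional to
$$\exp\Big(-\frac{|g|^2+\kappa|x(g)|^2}2\Big)=\exp\Big(-\frac{|s(g)|^2}2-\frac{|x(g)|^2}{2\lambda^2}\Big).$$
On each $R_I$, this rescales the first factor of the Gaussian measure by $\lambda$. It follows that $Z(\lambda)=\mathbb E\,e^{-\kappa|x(\zeta)|^2/2}$ and $\Pr(\operatorname{tr}\Pi(X)=j)=\nu_j\lambda^j/Z(\lambda)$. Given $X\in R_I$, the variable $|x(X)|^2/\lambda^2$ is chi-squared with $|I|$ degrees of freedom. Thus
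$$k:=\mathbb E\operatorname{tr}\Pi(X)=\frac{\lambda Z'(\lambda)}{Z(\lambda)},\qquad\mathbb E|x(X)|^2=\lambda^2k.\tag{3}$$
For every Lipschitz vector field $\xi$, integration by parts gives
$$\mathbb E\operatorname{div}\xi(X)=\mathbb E\langle X+\kappa x(X),\xi(X)\rangle=\mathbb E\langle s(X)+\lambda^{-2}x(X),\xi(X)\rangle.\tag{4}$$

To estimate $k$, we replace the component $x(X)$ of $X$ by fresh noise and project again. The next two lemmas bound the overlap between the old and new projections from above and below.

**Lemma 4.1.** *For a resistance cone, if $y\in T$, $w\in K$ and $z\in\mathbb R^N$, then $\langle y,x(w+z)\rangle\le\langle y,x(z)\rangle$.*

**Lemma 4.2.** *For a resistance cone, if $\zeta$ is independent of $X$, then*
$$\mathbb E\big\langle x(X),\,x(s(X)+\lambda\zeta)\big\rangle\ge\lambda^2k/8.$$

### 4.2 Upper Bound for All Graphs

The two lemmas force $k$ to vanish at least linearly as $\lambda\to0$, with a constant depending only on $q$.

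**Lemma 4.3.** *Every resistance cone satisfies $Z(\lambda)\le q^{1-17\lambda}$ for $0\le\lambda\le1/17$.*

Applying this at every node gives our main result.

**Theorem 4.4.** *For every connected weighted graph $\mathcal G$ with $n$ nodes and every integer $2\le d\le1+\ln n$,*
$$\mathbb E\,l_d(\mathcal G)\le2\Big(\frac{47\ln n}{d-1}\Big)^{d-1}.$$

## 5 THE NUMBER OF FACETS AND THE PLANAR HULL

In this section, we use an entropy argument that loses no constant in the plane. We start from a known formula.

**Lemma 5.1.** [2, 3] *For $1\le d<n$, we have $\mathbb E f_d(\mathcal G)=2\sum_{|S|=d}\gamma(S)$.*

Consecutive dimensions are linked by a reverse isoperimetric inequality. It is an equality for orthogonal vectors.

**Lemma 5.2.** *Let $a_1,\dots,a_N$ be a basis of $\mathbb R^N$ with pairwise nonnegative inner products. Put*
$$q=\Pr(\langle a_j,\zeta\rangle\le0\ \forall j),\qquad q_i=\Pr(\langle a_j,\zeta\rangle\le0\ \forall j\ne i\mid\langle a_i,\zeta\rangle=0).$$
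*Then $\sum_iq_i\le2q\log_2(1/q)$.*

**Theorem 5.3.** *For every connected weighted graph $\mathcal G$ with $n$ nodes and every integer $2\le d<n$,*
$$\mathbb E f_d(\mathcal G)\le\frac2d\,(2\log_2n)^{d-1}.$$
*For $n\ge3$, the planar hull satisfies*
$$\mathbb E\,l_2(\mathcal G)\le2\sum_{v\in V}\gamma(\{v\})\log_2\frac1{\gamma(\{v\})}\le2\log_2n.$$

Thus the expected size of the planar hull is at most twice the entropy, in bits, of the location of the maximum of the Gaussian free field.

## 6 RESULTS ON MODEL NETWORKS

### 6.1 Unweighted Paths

For the unweighted path $\mathcal P_n$, the formulas of [11] give the following estimates.

**Proposition 6.1.**

*(a) If $2\le d\le1+\frac12\ln n$, then $\mathbb E\,l_d(\mathcal P_n)\ge2\big(\frac{\ln n}{2(d-1)}\big)^{d-1}$.*

*(b) For fixed $d$ and $n\to\infty$, we have $\mathbb Ef_d(\mathcal P_n)\sim2(\ln n)^{d-1}$.*

*(c) If $d\ge3\log_2n$, then $l_d(\mathcal P_n)=n$ with probability at least $1-1/n$.*

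Together with Theorem 4.4, this identifies the dimensions in which every graph has a small hull.

**Corollary 6.2.** *For $d=d(n)$, the supremum of $\mathbb E\,l_d(\mathcal G)$ over connected $n$-node graphs, weighted or unweighted, is $n^{o(1)}$ if and only if $d=o(\log n)$.*

### 6.2 Hierarchically Weighted Paths

In the plane, the unweighted path gives about $2\ln n$ vertices. Separating the scales of its resistances closes the remaining gap.

**Proposition 6.3.** *If $n=2^h$ with $h\ge1$, the supremum of $\mathbb E\,l_2(\mathcal G)$ over connected weighted $n$-node graphs is $2\log_2n$. It is approached by weighted paths.*

## 7 CONCLUSION

We bounded the convex hull of a Gaussian projection of the resistance embedding for every connected weighted graph. In fixed dimension, the worst-case expected numbers of vertices and facets are $\Theta(\log^{d-1}n)$. The worst-case expected number of vertices stays subpolynomial exactly when $d=o(\log n)$. We determined the sharp leading constant only in the plane and for weighted graphs. The constants for $d\ge3$ and for unweighted graphs remain open, as does the extension to random sign matrices.

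## A PROOF OF LEMMA 3.1

**Proof.** Let $S=\{v\}$. Then
$$\langle p_u-p_v,p_w-p_v\rangle=(e_u-e_v)^\top L^\dagger(e_w-e_v).$$
This is the potential at $u$ when unit current enters at $w$ and $v$ is grounded, which equals $(L_{\{v\}}^{-1})_{uw}$.

For larger $S\ni v$, projecting away the vectors $p_w-p_v$ with $w\in S\setminus\{v\}$ replaces the Gram matrix by its Schur complement. By block inversion, this Schur complement is $L_S^{-1}$. ∎

## B PROOF OF LEMMA 4.1

**Proof.** Write $x(w+z)=\sum\alpha_ia_i$ and $x(z)=\sum\beta_ia_i$ with $\alpha,\beta\ge0$. Put $\delta=M(\alpha-\beta)$, so that $\delta_i=\langle a_i,x(w+z)-x(z)\rangle$. It suffices to show $\delta\le0$.

If $\alpha_i>0$, then $a_i$ is orthogonal to $s(w+z)$, and
$$\langle a_i,x(w+z)\rangle=\langle a_i,w+z\rangle\le\langle a_i,z\rangle\le\langle a_i,x(z)\rangle.$$
Thus $\delta_i>0$ implies $\alpha_i=0$, and so $(M^{-1}\delta)_i=-\beta_i\le0$. Split $\delta=\delta_+-\delta_-$ into its positive and negative parts. They have disjoint supports, so $\delta_+^\top M^{-1}\delta_-\le0$. Therefore
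$$0\ge\delta_+^\top M^{-1}\delta\ge\delta_+^\top M^{-1}\delta_+,$$
and positive definiteness gives $\delta_+=0$. ∎

## C PROOF OF LEMMA 4.2

**Proof.** Write $x_0=x(X)$, $s_0=s(X)$, $\Pi_0=\Pi(X)$ and $y=x(s_0+\lambda\zeta)$. Put $A=\mathbb E\langle x_0,y\rangle$. We bound $\mathbb E|y|^2$ from both sides.

*Lower bound.* For $\tau\ge0$, let $x_\tau=x(X+\sqrt\tau\,\zeta)$ and $F(\tau)=\mathbb E|x_\tau|^2$. For $\tau>0$,
$$F'(\tau)=\tau^{-1/2}\,\mathbb E\langle\zeta,x_\tau\rangle=\mathbb E\operatorname{tr}\Pi(X+\sqrt\tau\,\zeta)=\mathbb E\langle X+\kappa x_0,x_\tau\rangle.$$
The second equality is Gaussian integration by parts in $\zeta$. The third is (4) with $\zeta$ fixed.

Since $|x_\tau|^2=\langle X+\sqrt\tau\,\zeta,x_\tau\rangle$, we have $\mathbb E\langle X,x_\tau\rangle=F-\tau F'$. Since $X+\sqrt\tau\,\zeta-x_\tau\in K$ and $x_0\in T$, we also have
$$\mathbb E\langle x_0,x_\tau\rangle\ge\mathbb E\langle x_0,X+\sqrt\tau\,\zeta\rangle=\lambda^2k.$$
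Hence $(1+\tau)F'\ge F+\kappa\lambda^2k$. This means that $(F+\kappa\lambda^2k)/(1+\tau)$ is nondecreasing. By (3), its value at $0$ is $k$. As $\kappa\lambda^2=1-\lambda^2$, we obtain $F(\tau)\ge(\lambda^2+\tau)k$.

Now $X+\lambda\zeta-(x_0+y)=s(s_0+\lambda\zeta)\in K$, so
$$|x_{\lambda^2}|=\operatorname{dist}(X+\lambda\zeta,K)\le|x_0+y|.$$
Squaring and taking expectations gives $2\lambda^2k\le\lambda^2k+2A+\mathbb E|y|^2$. That is,
$$\mathbb E|y|^2\ge\lambda^2k-2A.\tag{5}$$

*Upper bound.* Because $\langle s_0,y\rangle\le0$,
$$|y|^2=\langle s_0+\lambda\zeta,y\rangle\le\lambda\langle\Pi_0\zeta,y\rangle+\lambda\langle(I-\Pi_0)\zeta,y\rangle.\tag{6}$$

For the first term, let $y'=x(s_0-\lambda\zeta)$. By (2), $\mathbb E|y-y'|^2\le2\,\mathbb E|y|^2$. The symmetry $\zeta\mapsto-\zeta$ and the identity $\mathbb E|\Pi_0\zeta|^2=k$ give
$$\lambda\,\mathbb E\langle\Pi_0\zeta,y\rangle=\tfrac12\mathbb E\langle\lambda\Pi_0\zeta,y-y'\rangle\le\tfrac14\big(\lambda^2k+\mathbb E|y-y'|^2\big)\le\tfrac14\lambda^2k+\tfrac12\mathbb E|y|^2.$$

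For the second term, let $\Pi_1=\Pi(s_0+\lambda\zeta)$. Gaussian integration by parts gives
$$\lambda\,\mathbb E\langle(I-\Pi_0)\zeta,y\rangle=\lambda^2\,\mathbb E\operatorname{tr}\big(\Pi_1(I-\Pi_0)\big).$$
The trace is the divergence at $X$ of the Lipschitz field $g\mapsto x(s(g)+\lambda\zeta)$. The chain rule applies for almost every $(g,\zeta)$, because $s(g)+\lambda\zeta$ has a density for each $g$. By (4), the last display equals $\lambda^2\mathbb E\langle s_0,y\rangle+A\le A$.

Substituting both estimates into (6) yields $\mathbb E|y|^2\le\frac12\lambda^2k+2A$. With (5), this gives $4A\ge\frac12\lambda^2k$. ∎

## D PROOF OF LEMMA 4.3

**Proof.** Lemmas 4.2 and 4.1, followed by homogeneity and independence, give
$$\lambda^2k/8\le\lambda\,\langle\mathbb Ex(X),\mathbb Ex(\zeta)\rangle.\tag{7}$$

Let $\theta=\mathbb EX$. Applying (4) to constant fields gives $\mathbb Ex(X)=-\theta/\kappa$. The density of $X$ relative to the standard Gaussian measure is at most $1/Z(\lambda)\le1/q$. By Jensen's inequality,
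$$e^{|\theta|^2}\le\mathbb Ee^{\langle\theta,X\rangle}\le e^{|\theta|^2/2}/q,$$
so $|\theta|^2\le2\ln(1/q)$.

Next, a 1-Lipschitz function $\varphi$ satisfies $\Pr(\varphi(\zeta)\le\mathbb E\varphi(\zeta)-t)\le e^{-t^2/2}$ for $t\ge0$ [5]. Take $\varphi=\operatorname{dist}(\cdot,K)$ and $t=\mathbb E\varphi(\zeta)$. This gives $|\mathbb Ex(\zeta)|\le t\le\sqrt{2\ln(1/q)}$.

By (3), (7) and the Cauchy–Schwarz inequality, for $0<\lambda\le1/17$,
$$(\ln Z)'(\lambda)=\frac k\lambda\le\frac{16\ln(1/q)}{\kappa\lambda^2}=\frac{16\ln(1/q)}{1-\lambda^2}\le17\ln\frac1q.$$
Integrating from $Z(0)=q$ completes the proof. ∎

## E PROOF OF THEOREM 4.4

**Proof.** Let $Z_v$ be the generating function of the resistance cone generated by the vectors $p_u-p_v$, $u\ne v$. Its constant term is $\gamma(\{v\})$. If $Qp_v$ is a hull vertex, then the origin is not interior to the convex hull of the vectors $Q(p_u-p_v)$. By Lemma 3.3, this has probability at most $2\lambda^{-(d-1)}Z_v(\lambda)$ for any $\lambda\in(0,1]$.

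For $\lambda\le1/17$, Lemma 4.3, concavity and (1) give
$$\mathbb E\,l_d(\mathcal G)\le2\lambda^{-(d-1)}\sum_v\gamma(\{v\})^{1-17\lambda}\le2\lambda^{-(d-1)}n^{17\lambda}.$$
Choose $\lambda=(d-1)/(17\ln n)$ and use $17e<47$. ∎

## F PROOF OF LEMMA 5.1

**Proof.** Almost surely, any $d+1$ projected points are affinely independent, so each facet has exactly $d$ nodes. Fix $S$ with $|S|=d$, and let $U$ be the span of the differences of its points. Condition on the restriction of $Q$ to $U$, and choose a unit normal $w$ to the hyperplane $QU$.

For $v\in S$ and $u\notin S$, we have $\langle w,Q(p_u-p_v)\rangle=\langle Q^\top w,a_u^S\rangle$. Conditionally, $Q^\top w$ is standard Gaussian in $U^\perp$. The set $S$ spans a facet exactly when these numbers all have the same sign, which has probability $2\gamma(S)$. ∎

## G PROOF OF LEMMA 5.2

**Proof.** Normalize $|a_i|=1$, and let $K=\{g:\langle a_i,g\rangle\le0\ \forall i\}$. Let $Y_t$ be standard Brownian motion in $\mathbb R^N$. For $t<1$, define
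$$u_t(z)=\Pr(z+\sqrt{1-t}\,\zeta\in K).$$
The bounded martingale $u_t(Y_t)$ starts at $q$ and ends in $\{0,1\}$. Itô's formula for $u\ln u$ gives
$$q\ln\frac1q=\frac12\int_0^1\mathbb E\,\frac{|\nabla u_t(Y_t)|^2}{u_t(Y_t)}\,dt.\tag{8}$$
Let $w_t(b)=\Phi(-b/\sqrt{1-t})$, where $\Phi$ is the standard normal distribution function. The same identity for a half-line reads
$$\frac{\ln2}2=\frac12\int_0^1\mathbb E\,\frac{w_t'(\langle a_i,Y_t\rangle)^2}{w_t(\langle a_i,Y_t\rangle)}\,dt.\tag{9}$$

We compare the two integrands. The facet $K\cap a_i^\perp$ has outward normal $a_i$, so the divergence theorem gives
$$-\nabla u_t(z)=\sum_i|w_t'(\langle a_i,z\rangle)|\,c_{i,t}(z)\,a_i.\tag{10}$$
Here $c_{i,t}(z)$ is the probability that the projection of $z+\sqrt{1-t}\,\zeta$ onto $a_i^\perp$ lies in that facet. It depends only on the component of $z$ in $a_i^\perp$, and $\mathbb E\,c_{i,t}(Y_t)=q_i$.

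Put $g=z+\sqrt{1-t}\,\zeta$. Then
$$\frac{u_t(z)}{w_t(\langle a_i,z\rangle)}=\Pr(g\in K\mid\langle a_i,g\rangle\le0).$$
Move $z$ in the direction $a_i$. The component of $g$ in $a_i^\perp$ keeps its law and is independent of $\langle a_i,g\rangle$. The conditional law of $\langle a_i,g\rangle$ increases stochastically, since shifted Gaussians have monotone likelihood ratios. The indicator of $K$ is nonincreasing in the direction $a_i$, since $\langle a_j,a_i\rangle\ge0$ for every $j$. Hence the ratio is nonincreasing in this direction, which means
$$\langle a_i,-\nabla\ln u_t(z)\rangle\ge\frac{|w_t'(\langle a_i,z\rangle)|}{w_t(\langle a_i,z\rangle)}.$$

Taking the inner product of (10) with $-\nabla\ln u_t(z)$, we obtain
$$\frac{|\nabla u_t(z)|^2}{u_t(z)}\ge\sum_ic_{i,t}(z)\,\frac{w_t'(\langle a_i,z\rangle)^2}{w_t(\langle a_i,z\rangle)}.$$
At $z=Y_t$, the two factors of each summand are independent. Thus (8) and (9) give $q\ln(1/q)\ge\frac{\ln2}2\sum_iq_i$. ∎

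## H PROOF OF THEOREM 5.3

**Proof.** For $1\le j<n$, put $A_j=\sum_{|S|=j}\gamma(S)$. Then $A_1=1$ by (1). Also $A_j\ge1$ by Lemma 5.1, since the hull has at least two facets.

Fix $S$ with $|S|=j\le n-2$. Projecting $a_w^S$ onto $(a_u^S)^\perp$ gives $a_w^{S\cup\{u\}}$. By (2) and Lemma 5.2,
$$\sum_{u\notin S}\gamma(S\cup\{u\})\le2\gamma(S)\log_2\frac1{\gamma(S)}.$$
Summing over $S$ and using concavity, we get
$$(j+1)A_{j+1}\le2\sum_{|S|=j}\gamma(S)\log_2\frac1{\gamma(S)}\le2A_j\log_2\frac{\binom nj}{A_j}\le2jA_j\log_2n.\tag{11}$$
By induction, $dA_d\le(2\log_2n)^{d-1}$, and Lemma 5.1 gives the facet bound. A polygon has equally many vertices and edges, so $\mathbb E\,l_2=2A_2$. The planar statement is therefore (11) with $j=1$. ∎

## I PROOFS OF PROPOSITION 6.1 AND COROLLARY 6.2

**Proof of Proposition 6.1.** Consecutive differences of the points of $\mathcal P_n$ are orthonormal. Their images are therefore the steps of a Gaussian random walk. Define $c_j$ by
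$$\sum_jc_jt^j=\prod_{i=1}^{n-1}\Big(1+\frac ti\Big).$$
For $d<n$, Theorem 1.2 and Remark 1.3 of [11] state, in this notation, that
$$\mathbb E\,l_d=2(c_{d-1}+c_{d-3}+\cdots),\qquad\mathbb Ef_d=2(d-1)!\,c_{d-1}.$$

(a) Let $j=d-1$ and $H=\sum_{i<n}1/i\ge\ln n$. Cut this sum at the last partial sums not exceeding $H/j,2H/j,\dots,H$. Each of the $j$ blocks has sum at least $H/j-1\ge\ln n/(2j)$. The coefficient $c_j$ is at least the product of the block sums.

(b) For fixed $j$, we have $c_j\sim(\ln n)^j/j!$ [11, Remark 1.4].

(c) For $d\ge n$, the projected points are almost surely affinely independent. Suppose $d<n$. Evaluating the product at $t=\pm1$ shows that the coefficients of each parity sum to $n/2$. Thus
$$n-\mathbb E\,l_d\le2\sum_{j>d}c_j\le2^{-d}\sum_jc_j2^j=2^{-d}\,\frac{n(n+1)}2\le\frac1n.$$
Markov's inequality finishes the proof. ∎

**Proof of Corollary 6.2.** Suppose $d=o(\log n)$. We have $l_1=2$, and for $d\ge2$ the bound of Theorem 4.4 has logarithm $o(\log n)$.

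Otherwise, there is $c\in(0,1/4]$ such that $d-1\ge j:=\lfloor c\ln n\rfloor$ for infinitely many $n$. Adding rows to $Q$ preserves every hull vertex almost surely. Hence, for large such $n$, Proposition 6.1(a) gives
$$\mathbb E\,l_d(\mathcal P_n)\ge\mathbb E\,l_{j+1}(\mathcal P_n)\ge2^j=n^{\Omega(1)}.\qquad∎$$

## J PROOF OF PROPOSITION 6.3

**Proof.** For $n=2$, we have $l_2=2$. For larger $n$, the upper bound is Theorem 5.3.

Given a weighted path $\mathcal G$, join two copies end to end by an edge of resistance $t^2$, and call the result $\mathcal G_t$. Increments along distinct edges of a path are independent. Up to translation, the projected points of $\mathcal G_t$ therefore have the form $C\cup(C'+t\eta)$. Here $C$ and $C'$ are the point sets of the two copies, and $\eta$ is an independent standard Gaussian vector in $\mathbb R^2$. None of $C$, $C'$ and $\eta$ depends on $t$.

Let $N(\eta)$ count the points of $C$ that uniquely maximize $\langle w,\cdot\rangle$ over $C$ for some $w$ with $\langle w,\eta\rangle<0$. Each such point is a vertex of the joint hull for all sufficiently large $t$. Almost surely, the sum $N(\eta)+N(-\eta)$ counts twice the two vertices that are extreme in the directions perpendicular to $\eta$. It counts every other vertex of $\operatorname{conv}C$ once. By symmetry,
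$$\mathbb EN(\eta)=\tfrac12\,\mathbb E\,l_2(\mathcal G)+1.$$
The same argument applies to $C'$ with $-\eta$. Fatou's lemma gives
$$\liminf_{t\to\infty}\mathbb E\,l_2(\mathcal G_t)\ge\mathbb E\,l_2(\mathcal G)+2.$$
Starting from a single edge, induction shows that the supremum over weighted paths with $2^h$ nodes is at least $2h$. ∎
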